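\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Cubic Speed Limit for Hold-Based Extremum Seeking With Prescribed Waveforms Under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holding the last received packet is the simplest way to keep an extremum seeking control (ESC) loop running during a denial-of-service (DoS) attack. It was recently asserted that blocking a fraction $\nu<1$ of the samples then multiplies the convergence rate by $1-\nu$. This paper determines the best rate that such a loop can guarantee. The setting is a scalar quadratic map, a small adaptation gain, duration-constrained attacks with arbitrary offset, and dither and demodulation waveforms that do not react to the losses. Among all dithers of peak-to-peak amplitude at most $A$, and all demodulators whose running sum has range at most $B$, the optimal worst-case averaged gain is asymptotic to $\frac{4}{27}AB(1-\nu)^3$ as $\nu\to1$. The optimum is found exactly for $\nu\le3/8$ and for a sequence of fractions tending to one. At these fractions it is attained by an interlaced sawtooth, for which practical exponential convergence of the original loop is proved. Against a causal attacker who reads the dither, secret random waveforms improve the asymptotic constant by a factor of at most $9/8$. For the standard sinusoidal waveforms in the fast-sampling limit, the worst-case gain changes sign at $\nu^\ast\approx0.6059$, and attacks above this fraction destabilize the loop.
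\end{abstract}

\section{Introduction}
\label{sec:introduction}

A feedback loop that is closed over a network needs a rule for the samples at which no packet arrives. The usual choices are to apply zero or to hold the last received value~\cite{schenato}. Under a denial-of-service (DoS) attack, the missing samples are selected by an adversary, who is commonly limited by the fraction of time that can be jammed~\cite{depersis}. For linear estimation, the most damaging use of a jamming budget has been identified~\cite{zhangdos}. This paper studies the corresponding question for real-time optimization.

Extremum seeking control (ESC) adds a dither to the input of an unknown map, multiplies the output by a demodulation signal, and integrates the product~\cite{choi}. Teixeira, Coutinho, Oliveira, and Krstic~\cite{source} showed that an attack synchronized with the dither defeats the zero-input rule. They proposed to hold both transmitted signals and to leave the rest of the algorithm unchanged. Their Theorem~1 asserts practical exponential convergence for every attack fraction $\nu<1$, at $1-\nu$ times the attack-free rate.

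Several other works are close to this problem. Labar, Ebenbauer, and Marconi~\cite{labar} observed that periodic measurement outages can make ESC diverge, and restored convergence by stopping both the state and the dither during an outage. A held sample is also a measurement with a time-varying delay. Sufficient conditions for ESC under such delays appear in~\cite{jbara,li}, and~\cite{li} reshapes the demodulation signal for this purpose. Without packet losses, Tan, Ne\v{s}i\'c, and Mareels~\cite{tan} compared dither shapes and found the square wave to be the fastest. To our knowledge, no earlier work bounds the rate under attack over all waveforms.

The hold rule has a weakness of its own. The demodulator keeps running while the output is held, so the attacker decides which dither value it multiplies. An attacker who must deliver a fraction $1-\nu$ of the packets can select packets whose dither values differ by $\mathcal{O}(1-\nu)$. For the demodulators constructed below, each delivery contributes the square of that difference, which suggests a rate of order $(1-\nu)^3$. The main task is to show that no other choice of waveforms does better, and to find the constant.

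The results concern the scalar quadratic map and the hold-based loop of~\cite{source}, with waveforms that do not react to the losses. Speed is measured by the averaged gain, which gives the contraction rate to first order in the adaptation gain. The dither has peak-to-peak amplitude at most $A$, and the running sum of the demodulator has range at most $B$. The contributions are the following.

\begin{itemize}
\item For deterministic attacks with arbitrary offset, no waveforms guarantee a gain larger than the maximum of
\[
AB\,\frac{(1-\nu)T-1}{T(T-1)^2}
\]
over real $T\ge2$. No periodicity is assumed.

\item For every integer $T\ge2$, an interlaced sawtooth of period $T$ guarantees this gain. The optimum is therefore known exactly for $\nu\le3/8$ and for infinitely many larger fractions, and it is asymptotic to $\frac4{27}AB(1-\nu)^3$. Convergence is proved for the original nonlinear loop, with a bound on the adaptation gain that does not depend on the attack. A single design that does not use $\nu$ achieves the asymptotic constant $1/10$.

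\item A randomized causal attacker who reads the dither, but knows neither its future nor the demodulator, can block a fraction $p$ of the packets and limit the gain to $AB(1-p)^3/(6p^2)$ almost surely.

\item For the sinusoids of~\cite{source} in the fast-sampling limit, the worst-case gain changes sign at an explicit fraction $\nu^\ast\approx0.6059$. Above it, the loop can be destabilized for all small adaptation gains. Hence~\cite[Theorem~1]{source} does not hold uniformly in the attack offset.
\end{itemize}

It follows that no fixed pair of waveforms with finite $A$ and $B$ guarantees a rate proportional to $1-\nu$ for all $\nu$. By contrast, stopping the waveforms and the integrator on blocked samples, as in~\cite{labar}, gives an attack-free loop on a slower clock and does yield the factor $1-\nu$. The additional factor $(1-\nu)^2$ is the cost of letting the waveforms run.

Section~\ref{sec:problem} describes the loop and its averaged gain. Sections~\ref{sec:det} and~\ref{sec:prob} treat deterministic and probabilistic attacks, and Section~\ref{sec:sin} treats sinusoidal waveforms. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

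\textit{Notation:} We write $\mathbb{N}_0$ and $\mathbb{Z}^+$ for the nonnegative and the positive integers, $\lfloor x\rfloor$ and $\lceil x\rceil$ for the floor and the ceiling, and $\operatorname{frac}(x)=x-\lfloor x\rfloor$. Expectation and probability are $\mathbb{E}$ and $\mathbb{P}$. The letter $C$ denotes positive constants whose dependence is stated where they appear.

\section{Problem Formulation}
\label{sec:problem}

Consider the static map
\begin{align}
f(\theta)=f^\ast+\frac H2(\theta-\theta^\ast)^2 .
\end{align}
Let $\sigma[k]=1$ if the packets of sample $k$ are delivered, and $\sigma[k]=0$ if they are blocked. We take $\sigma[0]=1$, so that the holds are initialized, and denote the last delivery by
\[
\kappa(k)=\max\{i\le k:\sigma[i]=1\}.
\]
With dither $S[k]$, demodulator $M[k]$, sampling period $h$, and adaptation gain $K$, the hold-based loop is
\begin{align}
\theta[k]&=\hat\theta[k]+S[k],\qquad y_a[k]=f(\theta[\kappa(k)]),\nonumber\\
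\hat\theta[k+1]&=\hat\theta[k]-\varepsilon M[k]y_a[k],\qquad \varepsilon=hK.\label{eq:loop}
\end{align}
This is the loop defined by the hold rule and the adaptation law of~\cite{source}.\footnote{See equations (3), (4), (10)--(12), and (17) there. Equations (13) and (19) of~\cite{source} respectively omit and rescale the held term. We follow the hold rule as it is defined.} Replacing $(f,K)$ by $(-f,-K)$ if necessary, we take $H,K>0$. Set $\tilde\theta=\hat\theta-\theta^\ast$ and $F(x)=f^\ast+Hx^2/2$.

\begin{assumption}\label{as:design}
The sequences $S$ and $M$ do not depend on the losses or on the measurements. For some $A,B>0$,
\begin{align}
|S[k]|\le\frac A2,\qquad \Bigl|\sum_{i=k_1}^{k_2-1}M[i]\Bigr|\le B
\end{align}
for all $k$ and all $k_1<k_2$ in $\mathbb{N}_0$.
\end{assumption}

We call such a pair a \emph{design}. The second condition means that
\begin{align}
M[k]=R[k]-R[k+1],\qquad 0\le R[k]\le B,
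\end{align}
for some sequence $R$. The constants $A$ and $B$ measure the two oscillations of the loop. The first is the probing range. The second is the ripple, since a constant output $f^\ast$ displaces $\hat\theta$ by $\varepsilon f^\ast(R[k]-R[0])$. Every periodic demodulator with zero mean has a finite $B$.

For a given $k\in\mathbb{Z}^+$, let $0=t_0<\dots<t_{n-1}<k$ be the deliveries before $k$, and put $t_n=k$. Summing~\eqref{eq:loop} between these instants gives
\begin{align}
\tilde\theta[t_{j+1}]=\tilde\theta[t_j]+\varepsilon d_j F(\tilde\theta[t_j]+S[t_j]),\label{eq:jump}
\end{align}
where $d_j=R[t_{j+1}]-R[t_j]$. Define the \emph{accumulated gain}
\begin{align}
\Gamma[k]=\sum_{i=0}^{k-1}M[i]S[\kappa(i)]=-\sum_{j=0}^{n-1}d_jS[t_j].\label{eq:Gamma}
\end{align}
The next lemma shows that $\Gamma$ governs how fast the nonlinear loop forgets its initial condition, whatever the attack.

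\begin{lemma}\label{lem:gain}
Let Assumption~\ref{as:design} hold and let $\rho>0$. There is a constant $C$, depending only on $f$, $A$, and $\rho$, with the following property. Suppose that $\varepsilon B\le1/C$, and that two solutions of~\eqref{eq:loop} with the same $\sigma$ satisfy $|\tilde\theta|\le\rho$ up to time $k$. Then their difference $e$ satisfies
\begin{align}
e[k]&=e[0]\exp\bigl(-\varepsilon H\Gamma[k]+E[k]\bigr),\label{eq:incr}\\
|E[k]|&\le C\varepsilon B\Bigl(1+\varepsilon\sum_{i<k}|M[i]|\Bigr).\nonumber
\end{align}
\end{lemma}

\begin{proof}
Let $\bar x_j$ be the mean of the two errors $\tilde\theta$ at time $t_j$, and let $W=\sum_{i<k}|M[i]|$. Since $F$ is quadratic, \eqref{eq:jump} gives
\[
e[t_{j+1}]=e[t_j]\bigl(1+\varepsilon Hd_j(S[t_j]+\bar x_j)\bigr).
\]
Here $|d_j|\le B$ and $\sum_j|d_j|\le W$. Take logarithms of the factors and use $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. The remainders sum to at most $C\varepsilon^2BW$, and the terms in $S$ sum to $-\varepsilon H\Gamma[k]$. Finally, $|\bar x_{j+1}-\bar x_j|\le C\varepsilon|d_j|$ by~\eqref{eq:jump}, so summation by parts gives
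\[
\Bigl|\sum_jd_j\bar x_j\Bigr|\le B(2\rho+C\varepsilon W).\qedhere
\]
\end{proof}

Since $|M[i]|\le B$, we have $E[k]=\mathcal{O}(\varepsilon+\varepsilon^2k)$. To first order in $\varepsilon$, the contraction rate per sample is thus $\varepsilon H$ times the \emph{averaged gain} $\Gamma[k]/k$. The designer wants this quantity to be large, and the attacker wants it to be small. In the proofs we use the normalized signals
\begin{align}
s_k=\frac{S[k]}A\in\Bigl[-\frac12,\frac12\Bigr],\qquad r_k=\frac{R[k]}B\in[0,1].
\end{align}

\section{Optimal Extremum Seeking Rate Against Deterministic DoS Attacks}
\label{sec:det}

\subsection{Deterministic DoS Attack Model}

We use the duration constraint of~\cite{depersis,source}.

\begin{assumption}\label{as:dos}
There is an offset $\eta\ge0$ such that, for all $k_1<k_2$ in $\mathbb{N}_0$, at most $\eta+\nu(k_2-k_1)$ of the samples $k_1,\dots,k_2-1$ are blocked. The number $\nu\in[0,1)$ is the attack fraction.
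\end{assumption}

The \emph{worst-case gain} of a design is
\begin{align}
g(\nu)=\inf_\sigma\liminf_{k\to\infty}\frac{\Gamma[k]}k ,
\end{align}
where $\sigma$ ranges over the attacks that satisfy Assumption~\ref{as:dos} with fraction $\nu$ and some finite offset. Let $g^\ast(\nu)$ be the supremum of $g(\nu)$ over all designs with given $A$ and $B$. The answer will be expressed through
\begin{align}
G_T(\nu)=\frac{(1-\nu)T-1}{T(T-1)^2},\quad G(\nu)=\max_{T\in[2,\infty)}G_T(\nu).\label{eq:G}
\end{align}
The maximum exists and is positive, because $G_T(\nu)$ is positive for large $T$ and tends to zero.

\subsection{Speed Limit for Arbitrary Waveforms}

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{as:design} hold, and let $\nu\in[0,1)$ and $L\in\mathbb{Z}^+$. There is an attack satisfying Assumption~\ref{as:dos} with fraction $\nu$ and offset $\eta=L/2$ such that
\begin{align}
\Gamma[k]\le AB\Bigl(G(\nu)+\frac3L\Bigr)k,\qquad k=L,2L,\dots\label{eq:limit}
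\end{align}
The attack depends only on $S$, $M$, $A$, $B$, $\nu$, and $L$. In particular, $g(\nu)\le AB\,G(\nu)$.
\end{theorem}

The attacker faces a least-weight subsequence problem~\cite{hirschberg}, whose value function grows by cutting planes as in~\cite{kelley}. The main step below is an energy inequality for these cuts. The final splicing step is a standard device for paths with a prescribed number of links~\cite{aggarwal}.

\begin{proof}
We first replace the duration constraint by a reward for each delivery and bound the resulting value. We then restore the constraint.

\subsubsection*{The Rewarded Problem}
A \emph{pattern} is a choice of $\sigma[0],\dots,\sigma[L-1]$ with $\sigma[0]=1$. If it has $n$ deliveries, its score is
\[
J_\lambda=\lambda n-\frac{\Gamma[L]}{AB},\qquad\lambda=\delta^2,\quad\delta\ge0 .
\]
We claim that
\begin{align}
\max_\sigma J_\lambda\ge L\frac{\delta^3}{1+\delta}-1.\label{eq:value}
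\end{align}
By continuity it suffices to treat $\delta>0$.

For $u\in[0,1]$, let $V_k(u)$ be the maximum of
\[
\lambda n+\sum_{j=0}^{n-2}s_{t_j}(r_{t_{j+1}}-r_{t_j})+s_{t_{n-1}}(u-r_{t_{n-1}})
\]
over all $n\ge1$ and all $0=t_0<\dots<t_{n-1}\le k$. By~\eqref{eq:Gamma}, $\max_\sigma J_\lambda=V_{L-1}(r_L)$. We have $V_0(u)=\lambda+s_0(u-r_0)$. Distinguishing whether sample $k$ is delivered gives
\begin{align}
V_k(u)=\max\{&V_{k-1}(u),\nonumber\\
&V_{k-1}(r_k)+\lambda+s_k(u-r_k)\}.\label{eq:cut}
\end{align}
Each $V_k$ is convex and piecewise affine, with slopes in $[-1/2,1/2]$.

\subsubsection*{The Energy Inequality}
Consider the functional
\[
\Phi(V)=\int_0^1\Bigl(V-\frac{(V')^2}2\Bigr)du+\Bigl(\frac12+\delta\Bigr)\bigl(V(0)+V(1)\bigr).
\]
We show that every step of~\eqref{eq:cut} raises $\Phi$ by at least $2\delta^3$.

Put $\Delta=V_k-V_{k-1}$. This is the positive part of a concave function, and $\Delta(r_k)=\delta^2$. Where $\Delta>0$ we have $V_k'=s_k$ and $V_{k-1}'=s_k-\Delta'$. Hence, almost everywhere on $[0,1]$,
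\[
\frac{(V_{k-1}')^2-(V_k')^2}2=\frac{(\Delta')^2}2-s_k\Delta' .
\]
The last term integrates to $-s_k(\Delta(1)-\Delta(0))$, which is at least $-(\Delta(0)+\Delta(1))/2$. Therefore
\begin{align}
\Phi(V_k)-\Phi(V_{k-1})\ge{}&\int_0^1\Bigl(\Delta+\frac{(\Delta')^2}2\Bigr)du\nonumber\\
&+\delta\Delta(0)+\delta\Delta(1).\label{eq:energy}
\end{align}

Let $[r_k,r_k+x]$ be the part of the support of $\Delta$ in $[r_k,1]$, and let $b=\Delta(1)$. Then $\Delta(r_k+x)=b$, since both numbers vanish if $r_k+x<1$. If $x>0$, concavity and the Cauchy--Schwarz inequality give
\begin{align*}
\int_{r_k}^1\Bigl(\Delta+\frac{(\Delta')^2}2\Bigr)du+\delta b
&\ge\frac{x\delta^2}2+\frac{(\delta^2-b)^2}{2x}+\delta b\\
&\ge\delta|\delta^2-b|+\delta b\ge\delta^3.
\end{align*}
If $x=0$, then $r_k=1$ and $\delta b=\delta^3$, so the same bound holds. The interval $[0,r_k]$ is treated symmetrically. The right-hand side of~\eqref{eq:energy} is thus at least $2\delta^3$.

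Since $V_0$ is affine and all slopes lie in $[-1/2,1/2]$,
\begin{align*}
\Phi(V_0)&=(2+2\delta)V_0(\tfrac12)-\tfrac12s_0^2\ge(2+2\delta)(\delta^2-\tfrac14)-\tfrac18,\\
\Phi(V_{L-1})&\le(2+2\delta)\bigl(V_{L-1}(r_L)+\tfrac12\bigr).
\end{align*}
Adding the $L-1$ increments yields
\[
V_{L-1}(r_L)\ge(L-1)\frac{\delta^3}{1+\delta}+\delta^2-\frac{13}{16},
\]
which implies~\eqref{eq:value}.

\subsubsection*{Restoring the Duration Constraint}
Let $n_0=\lceil(1-\nu)L\rceil$. We construct a pattern with at least $n_0$ deliveries and
\begin{align}
\Gamma[L]/(AB)\le LG(\nu)+3.\label{eq:block}
\end{align}
Inserting a delivery $t$ between $t_j$ and $t_{j+1}$ changes $\Gamma[L]/(AB)$ by $(s_t-s_{t_j})(r_t-r_{t_{j+1}})\le1$. Delivering every sample therefore maximizes $J_1$. As there are finitely many patterns, there is a least $\lambda\in[0,1]$ for which some maximizer $\sigma^+$ of $J_\lambda$ has at least $n_0$ deliveries. If $\lambda=0$, then $\sigma^+$ satisfies~\eqref{eq:block} by~\eqref{eq:value}.

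If $\lambda>0$, approaching $\lambda$ from below gives another maximizer $\sigma^-$ with fewer than $n_0$ deliveries. Follow $\sigma^+$ before time $t$ and $\sigma^-$ from $t$ on. As $t$ goes from $1$ to $L$, this pattern passes from $\sigma^-$ to $\sigma^+$, and its number of deliveries changes by at most one per step. Fix $t$ at which that number is $n_0$.

This splice and the opposite one together have as many deliveries as $\sigma^+$ and $\sigma^-$. The two totals of $\Gamma[L]/(AB)$ differ by $(s_{i^+}-s_{i^-})(r_{j^+}-r_{j^-})$. Here $i^\pm$ is the last delivery of $\sigma^\pm$ before $t$, and $j^\pm$ is its next delivery, or $L$ if there is none. This difference has magnitude at most one. Neither splice exceeds the maximal score, so each is within one of it. By~\eqref{eq:value}, the first splice satisfies
\begin{align*}
\frac{\Gamma[L]}{AB}&\le\delta^2n_0-L\frac{\delta^3}{1+\delta}+2\\
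&\le L\Bigl((1-\nu)\delta^2-\frac{\delta^3}{1+\delta}\Bigr)+3 .
\end{align*}
The expression in parentheses is $G_T(\nu)$ with $T=1+1/\delta\ge2$. This proves~\eqref{eq:block}.

Apply the construction to consecutive blocks of $L$ samples. Each block starts with a delivery, so the gains add and~\eqref{eq:limit} follows. Each block has at most $\nu L$ blocked samples. A part of a block of length $\ell$ exceeds its share $\nu\ell$ by at most $\min\{\ell,\nu L\}-\nu\ell\le L/4$. A window consists of whole blocks and at most two such parts, so Assumption~\ref{as:dos} holds with $\eta=L/2$.
\end{proof}

By Lemma~\ref{lem:gain}, under this attack two solutions that remain in $|\tilde\theta|\le\rho$ approach each other at an exponential rate of at most $\varepsilon HAB(G(\nu)+3/L)+\mathcal{O}(\varepsilon^2)$. This also limits how soon both can enter a small neighborhood of the optimizer.

\subsection{Optimal Design and Stability Analysis}

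Given a dither with $|S[k]|\le A/2$, we use the demodulator
\begin{align}
M[k]=\frac BA\bigl(S[k]-S[k+1]\bigr),\label{eq:diff}
\end{align}
which satisfies Assumption~\ref{as:design}. After summation by parts, it correlates the dither with output increments, as in residual feedback~\cite{residual}. Here $d_j=(B/A)(S[t_{j+1}]-S[t_j])$, so~\eqref{eq:Gamma} becomes
\begin{align}
\Gamma[k]&=Q[k]+\frac B{2A}\bigl(S[0]^2-S[k]^2\bigr),\label{eq:GQ}\\
Q[k]&=\frac B{2A}\sum_{j=0}^{n-1}\bigl(S[t_{j+1}]-S[t_j]\bigr)^2 .\nonumber
\end{align}
No attack can make $Q$ negative. It remains to choose a dither that does not return to nearly the same value too soon.

For an integer $T\ge2$, let $\ell[k]$ run upward through the even numbers in $\{0,\dots,T-1\}$, then upward through the odd ones, and repeat. For $T=5$ one period is $0,2,4,1,3$. The \emph{interlaced sawtooth} is
\begin{align}
S[k]=A\Bigl(\frac{\ell[k]}{T-1}-\frac12\Bigr).\label{eq:saw}
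\end{align}
For $T=2$ it is a square wave. When $\nu$ is unknown, we use
\begin{align}
S[k]=A\Bigl(\operatorname{frac}(\alpha k)-\frac12\Bigr),\qquad\alpha=\frac{\sqrt5-1}2 .\label{eq:gold}
\end{align}
The slow recurrence of this sequence is classical; see~\cite{chung} for a related extremal problem.

\begin{theorem}\label{thm:design}
Consider the loop~\eqref{eq:loop} with $|S[k]|\le A/2$ and the demodulator~\eqref{eq:diff}. For every $\rho>0$ there are $C>0$ and $\varepsilon_0\in(0,1/C)$, depending only on $f$, $A$, $B$, and $\rho$, such that
\begin{align}
|\tilde\theta[k]|\le e^{-(1-C\varepsilon)\varepsilon HQ[k]}\,|\tilde\theta[0]|+\frac A2+C\varepsilon\label{eq:conv}
\end{align}
for every $\sigma$, every $k\in\mathbb{Z}^+$, every $\varepsilon\le\varepsilon_0$, and every $|\tilde\theta[0]|\le\rho$.

Moreover, let $n$ be the number of deliveries before $k$. For the sawtooth~\eqref{eq:saw},
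\begin{align}
Q[k]\ge AB\frac{n-k/T}{(T-1)^2},\qquad g(\nu)\ge AB\,G_T(\nu).\label{eq:sawbound}
\end{align}
For the dither~\eqref{eq:gold} and all $\nu\in[0,1)$,
\begin{align}
Q[k]\ge\frac{2AB\,n^3}{(2\sqrt5\,k+n)^2},\quad
g(\nu)\ge\frac{2AB(1-\nu)^3}{(2\sqrt5+1-\nu)^2}.\label{eq:goldbound}
\end{align}
\end{theorem}

\begin{proof}
We first bound $Q$ from below, and then analyze the nonlinear loop.

\subsubsection*{Gain of the Two Dithers}
For~\eqref{eq:saw}, call a run of even levels or a run of odd levels a \emph{sweep}. Let $m[k]$ be the index of the sweep containing $k$, with $m[0]=0$. An even sweep has at least $T/2$ samples, so $m[k]\le2k/T$. Distinct samples of one sweep have levels at least two apart. Samples of consecutive sweeps have levels of different parity. Hence, for all $i<j$,
\[
(\ell[j]-\ell[i])^2\ge2-(m[j]-m[i]).
\]
Summing over the $n$ pairs $(t_j,t_{j+1})$ gives at least $2n-2k/T$. This is the bound on $Q$ in~\eqref{eq:sawbound}.

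For~\eqref{eq:gold}, let $q\in\mathbb{Z}^+$ and let $i$ be the integer nearest to $\alpha q$. Then
\[
1\le|i^2+iq-q^2|=|i-\alpha q|\,|i-\alpha q+\sqrt5\,q| .
\]
Dither values $q$ samples apart therefore differ by at least $A/(\sqrt5\,q+1/2)$. The $n$ gaps $t_{j+1}-t_j$ sum to $k$, so Jensen's inequality gives the bound on $Q$ in~\eqref{eq:goldbound}.

Both bounds increase with $n$, and Assumption~\ref{as:dos} gives $n\ge(1-\nu)k-\eta$. The bounds on $g$ follow from~\eqref{eq:GQ}.

\subsubsection*{Convergence of the Original System}
Put $\beta=B/A$, $x_j=\tilde\theta[t_j]+S[t_j]$, $D_j=S[t_{j+1}]-S[t_j]$, and $v=1+\varepsilon\beta F$. Then~\eqref{eq:jump} reads
\begin{align}
x_{j+1}=x_j+D_jv(x_j).\label{eq:euler}
\end{align}
We remove the ripple by a change of variable of Doss--Sussmann type~\cite{sussmann}. On $I=[-\rho-3A,\rho+3A]$, define
\[
\Psi(x)=\int_0^x\frac{du}{v(u)},\qquad z_j=\Psi(x_j)-S[t_j].
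\]
For small $\varepsilon$ we have $v=1+\mathcal{O}(\varepsilon)$ and $\Psi(x)=x+\mathcal{O}(\varepsilon)$ on $I$. All implied constants depend only on $f$, $A$, $B$, and $\rho$.

Suppose that $x_j,x_{j+1}\in I$. Since $\Psi''(x)=-\varepsilon\beta Hx/v(x)^2$, Taylor's formula and~\eqref{eq:euler} give
\[
z_{j+1}=z_j-c_j\xi_j,\qquad c_j=\frac{\varepsilon\beta H}2D_j^2\,\frac{v(x_j)^2}{v(\xi_j)^2},
\]
for some $\xi_j$ between $x_j$ and $x_{j+1}$. For small $\varepsilon$, $0\le c_j\le1$. Also $x_j=z_j+S[t_j]+\mathcal{O}(\varepsilon)$ and $x_{j+1}=z_j+S[t_{j+1}]+\mathcal{O}(\varepsilon)$. Thus $|\xi_j-z_j|\le b$ for a constant $b=A/2+\mathcal{O}(\varepsilon)$, and
\[
|z_{j+1}|\le(1-c_j)|z_j|+c_jb .
\]
Consequently, if $x_0,\dots,x_j\in I$, then
\begin{align}
|z_j|\le|z_0|\exp\Bigl(-\sum_{i<j}c_i\Bigr)+b.\label{eq:z}
\end{align}
This gives $|x_j|\le\rho+A+\mathcal{O}(\varepsilon)$, and then $|x_{j+1}|\le\rho+2A+\mathcal{O}(\varepsilon)$ by~\eqref{eq:euler}. By induction, all $x_j$ lie in $I$ when $\varepsilon$ is small. Finally, $z_j=\tilde\theta[t_j]+\mathcal{O}(\varepsilon)$ and $\sum_{i<n}c_i=(1+\mathcal{O}(\varepsilon))\varepsilon HQ[k]$. Taking $j=n$ in~\eqref{eq:z} proves~\eqref{eq:conv}.
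\end{proof}

The two theorems differ only in whether $T$ must be an integer.

\begin{corollary}\label{cor:minimax}
For all $A,B>0$ and $\nu\in[0,1)$,
\begin{align}
\max_{T\in\{2,3,\dots\}}G_T(\nu)\le\frac{g^\ast(\nu)}{AB}\le\max_{T\in[2,\infty)}G_T(\nu).\label{eq:sandwich}
\end{align}
In particular:
\begin{itemize}
\item[(i)] If $\nu\le3/8$, then $g^\ast(\nu)=AB(\frac12-\nu)$.
\item[(ii)] If $1-\nu=(3T-1)/(2T^2)$ for an integer $T\ge2$, then $g^\ast(\nu)=AB/\bigl(2T^2(T-1)\bigr)$.
\item[(iii)] As $\nu\to1$, $g^\ast(\nu)=\bigl(\frac4{27}+\mathcal{O}(1-\nu)\bigr)AB(1-\nu)^3$.
\end{itemize}
In cases (i) and (ii) the optimum is attained by~\eqref{eq:diff} and~\eqref{eq:saw}, with period $2$ and $T$, respectively.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:limit} and~\ref{thm:design} give~\eqref{eq:sandwich}. We have
\[
\frac{\partial G_T}{\partial T}=\frac{2}{(T-1)^3}\Bigl(\frac{3T-1}{2T^2}-(1-\nu)\Bigr),
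\]
and $(3T-1)/(2T^2)$ decreases from $5/8$ to $0$ on $[2,\infty)$. The real maximizer is therefore $T=2$ if $\nu\le3/8$, and otherwise it solves $1-\nu=(3T-1)/(2T^2)$. This proves (i) and (ii). As $\nu\to1$, the maximizer and the integer nearest to it both equal $3/(2(1-\nu))+\mathcal{O}(1)$. Substitution in~\eqref{eq:G} gives (iii).
\end{proof}

\section{Extremum Seeking Rate Against Probabilistic DoS Attacks}
\label{sec:prob}

\subsection{Probabilistic DoS Attack Model}

The attack of Theorem~\ref{thm:limit} uses future values of both waveforms. One might hope to escape it by drawing the waveforms at random and keeping them secret. The following model describes an attacker who learns each dither value only when its packet is sent, and who never sees the demodulator.

\begin{assumption}\label{as:causal}
The decision $\sigma[k]$ is a function of $A$, of $S[0],\dots,S[k]$, and of private random variables. The design may be random. It is independent of these variables and satisfies Assumption~\ref{as:design} almost surely, with deterministic $A$ and $B$.
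\end{assumption}

This model includes the Bernoulli losses of~\cite{source}, which ignore the dither. Those losses cost only a linear factor. Indeed, take $T=2$ in~\eqref{eq:saw} and independent losses of probability $p<1$. Each odd gap between deliveries adds $AB/2$ to $Q$, and a gap is odd with probability $1/(1+p)$. Hence
\[
\frac{Q[k]}k\to\frac{AB(1-p)}{2(1+p)}\quad\text{a.s.},
\]
and~\eqref{eq:conv} gives almost-sure practical convergence over the infinite horizon. An attacker who reads the dither can do much more with the same loss probability.

\subsection{Speed Limit Under Causal Attacks}

\begin{theorem}\label{thm:causal}
For every $p\in(0,1)$ there is an attack rule as in Assumption~\ref{as:causal} with the following properties, for every design allowed there. Each sample whose index is not a perfect square is blocked with probability exactly $p$. Almost surely, the fraction of blocked samples tends to $p$, and
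\begin{align}
\limsup_{k\to\infty}\frac{|\Gamma[k]|}k\le AB\,\frac{(1-p)^3}{6p^2}.\label{eq:causal}
\end{align}
\end{theorem}

The attacker keeps the expected value of the held dither almost constant. The mean-preserving window used for this purpose is the construction of the shadow of an atom in martingale transport~\cite{beiglbock}.

\begin{proof}
By conditioning, we may take the design to be deterministic. We first bound the expected gain on one block, and then join independent blocks.

\subsubsection*{Expected Gain on One Block}
Let $\mu=1-p$, deliver sample $0$, and draw $\zeta$ uniformly from $(-1/2,1/2)$. Let $q_k(u)$ be the value of $s_{\kappa(k)}$ when $\zeta=u$, so that $q_0\equiv s_0$. For $|c|\le p/2$, put $I_c=(c-\mu/2,c+\mu/2)$ and
\[
\psi_k(c)=\int_{I_c}\bigl(s_k-q_{k-1}(u)\bigr)du .
\]
If $\psi_k(p/2)\ge0$, choose $c_k=p/2$. Otherwise, if $\psi_k(-p/2)\le0$, choose $c_k=-p/2$. In the remaining case, let $c_k$ be the least zero of the continuous function $\psi_k$.

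Deliver sample $k$ if and only if $\zeta\in I_{c_k}$. This rule is causal and delivers with probability $\mu$. It gives $q_k=s_k$ on $I_{c_k}$ and $q_k=q_{k-1}$ elsewhere. The mean $\bar s_k=\mathbb{E}\,s_{\kappa(k)}$ has increment $D_k=\bar s_k-\bar s_{k-1}=\psi_k(c_k)$, and in all three cases
\begin{align}
c_kD_k=\frac p2|D_k|.\label{eq:sign}
\end{align}

Consider the potential
\[
\Lambda_k=\frac12\int_{-1/2}^{1/2}\Bigl(q_k(u)-\frac{2u}p\Bigr)^2du .
\]
With $\vartheta=q_{k-1}-s_k$, expanding the squares gives
\begin{align*}
\Lambda_k-\Lambda_{k-1}={}&\int_{I_{c_k}}\Bigl(\frac2p(u-c_k)\vartheta-\frac{\vartheta^2}2\Bigr)du\\
&+D_k\Bigl(s_k-\frac{2c_k}p\Bigr).
\end{align*}
The integrand is at most $2(u-c_k)^2/p^2$, so the integral is at most $\mu^3/(6p^2)$. By~\eqref{eq:sign}, the last term is at most $-|D_k|/2$. Since $\Lambda_k\ge0$ and $\Lambda_0\le1/8+1/(6p^2)$, for every $L\in\mathbb{Z}^+$ we obtain
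\[
\frac12\sum_{k=1}^{L-1}|D_k|\le L\frac{\mu^3}{6p^2}+\frac18+\frac1{6p^2}.
\]
Summation by parts in~\eqref{eq:Gamma} gives
\begin{align*}
\frac{\mathbb{E}\,\Gamma[L]}{AB}={}&\sum_{k=1}^{L-1}D_k\bigl(r_k-\tfrac12\bigr)\\
&+\bar s_0\bigl(r_0-\tfrac12\bigr)-\bar s_{L-1}\bigl(r_L-\tfrac12\bigr).
\end{align*}
Since $|r_k-1/2|\le1/2$ and $|\bar s_k|\le1/2$, it follows that
\begin{align}
|\mathbb{E}\,\Gamma[L]|\le AB\Bigl(L\frac{\mu^3}{6p^2}+\frac1{p^2}\Bigr).\label{eq:mean}
\end{align}

\subsubsection*{Almost-Sure Bound}
Restart the rule at each time $b^2$, $b\in\mathbb{N}_0$, with an independent $\zeta$. Block $b$ has length $2b+1$. The gains of the blocks are independent and have magnitude $\mathcal{O}(b+1)$, and the same holds for their numbers of deliveries. Since $\sum_{b\ge1}b^2/b^4<\infty$, Kolmogorov's strong law shows that both totals up to time $b^2$ differ from their expectations by $o(b^2)$ almost surely. The restarts, the constants in~\eqref{eq:mean}, and one incomplete block contribute $\mathcal{O}(b)$. Both almost-sure claims follow.
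\end{proof}

By~\eqref{eq:sawbound}, the sawtooth retains the gain $AB\,G_T(p)$ under every attack whose blocked fraction tends to $p$. Comparing this with~\eqref{eq:causal}, randomness and secrecy of the waveforms improve the guaranteed gain by a factor of at most $(1/6)/(4/27)=9/8$ in the limit $p\to1$.

\section{Dither-Synchronized DoS Attacks on the Sinusoidal Design}
\label{sec:sin}

We now return to the waveforms of~\cite{source},
\begin{align}
S[k]=a\sin(\Omega k),\quad M[k]=\frac2a\sin(\Omega k),\quad\Omega=\omega h.\label{eq:sin}
\end{align}
The analysis in~\cite{source} averages the two communication modes separately and then reinserts $\sigma[k]$. This amounts to replacing $\Gamma[k]$ by the number of deliveries. It omits the correlation between the demodulator and the held dither, which can be negative.

To state the critical fraction, define
\[
P(y)=\frac{1-\sin2y-\cos2y}2+\frac{2y}\pi,\quad
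\gamma=\max_{0\le y<\pi/2}\frac{-P(y)}{\frac\pi2-y}.
\]
We have $P(0)=0$ and $P'(0)<0$. Moreover, $P$ is strictly convex on $[0,\pi/4]$ and positive on $[\pi/4,\pi/2]$. The maximum is therefore attained at the unique root $y_0\in(0,\pi/4)$ of the increasing function $P(y)+(\pi/2-y)P'(y)$, and $P'(y_0)=\gamma$. Since $-P(y_0)<1/2$, we have $0<\gamma<2/\pi$. Set
\begin{align}
\chi=1+\frac2\pi-\gamma,\qquad\nu^\ast=1-\frac2{\pi\chi},\qquad\nu_0=\frac12+\frac{y_0}\pi .
\end{align}
Numerically, $0.167<y_0<0.168$, $\gamma\approx0.02135$, $\chi\approx1.6153$, $\nu_0\approx0.553$, and $\nu^\ast\approx0.6059$.

\begin{theorem}\label{thm:sin}
There is an absolute constant $C$ such that, for the design~\eqref{eq:sin} with $0<\Omega\le1/2$,
\begin{align}
g(\nu)&\ge\chi(\nu^\ast-\nu)-C\Omega,&&0\le\nu<1,\label{eq:sinlow}\\
g(\nu)&\le\chi(\nu^\ast-\nu)+C\Omega,&&\nu_0\le\nu<1.\label{eq:sinup}
\end{align}
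Moreover, fix $\nu\in(\nu^\ast,1)$, $f$, $a$, $\omega$, and $\rho>0$. There are $h_0,K_0>0$ such that, for every $h\le h_0$, some attack satisfying Assumption~\ref{as:dos} with fraction $\nu$ has the following property. For each $K\in(0,K_0]$, at most one solution of~\eqref{eq:loop} satisfies $|\tilde\theta[k]|\le\rho$ for all $k$. The offset of this attack depends on $\omega h$.
\end{theorem}

\begin{proof}
We write the gain as a sum over arcs of dither phase. We then bound this sum by a periodic potential, construct matching attacks, and return to the original loop.

\subsubsection*{Reduction to Arcs}
Assign the phase $\phi_k=\Omega k+\pi/4$ to sample $k$. For an arc $[\phi,\phi']$ of length $\tau=\phi'-\phi\ge0$, define
\[
w(\phi,\phi')=\sin\tau+(1-\cos\tau)\cos(\phi+\phi').
\]
With $u=\phi-\pi/4$ and $u'=\phi'-\pi/4$, we have
\[
2\sin u\,(\cos u-\cos u')=w(\phi,\phi')+\frac{\sin2u-\sin2u'}2 .
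\]
Also, $\Omega\sin(\Omega i)$ differs from $\cos(\Omega i)-\cos(\Omega i+\Omega)$ by at most $\Omega^2/2$. Substituting in~\eqref{eq:Gamma} and telescoping gives
\begin{align}
\Bigl|\Omega\Gamma[k]-\sum_{j<n}w(\phi_{t_j},\phi_{t_{j+1}})\Bigr|\le1+\Omega^2k .\label{eq:arcs}
\end{align}
We shall also use the following identity for the arc $[-x,\pi+y]$, which follows from the sum-to-product formulas:
\begin{align}
w+\frac{2\tau}\pi={}&P(x)+P(y)\nonumber\\
&+\bigl(1-\sin(x+y)\bigr)\bigl(1-\cos(x-y)\bigr).\label{eq:identity}
\end{align}

\subsubsection*{A Bound for Every Attack}
Let $U$ be the odd $\pi$-periodic function that equals $P(y)$ on $[0,y_0]$ and $\gamma(y-\pi/2)$ on $[y_0,\pi/2]$. It is continuous. Convexity of $P$ on $[0,y_0]$ gives $U'\le\gamma$.

We claim that $U\le P$ on $[-\pi/2,\infty)$. On $[0,\pi/2]$ this follows from the definition of $\gamma$. On $[-\pi/2,0]$ it amounts to
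\begin{align}
P(-y)+U(y)\ge0,\qquad0\le y\le\pi/2.\label{eq:reflect}
\end{align}
On $[0,y_0]$ the left-hand side is $1-\cos2y\ge0$. On $[y_0,\pi/4]$ its derivative is $\sin2y+\cos2y-2/\pi+\gamma>0$. On $[\pi/4,\pi/2]$ it is concave, and it vanishes at $\pi/2$. This proves~\eqref{eq:reflect}. The claim follows because $P(y+\pi)=P(y)+2$.

Next we show that every arc has nonnegative slack
\[
\Sigma=w(\phi,\phi')+\frac{2\tau}\pi-U(\phi')+U(\phi).
\]
Translating the arc by $\pi$ does not change $\Sigma$. We may thus assume that the arc either contains $\pi/2$ or lies in $(-\pi/2,\pi/2)$. In the first case it is $[-x,\pi+y]$ with $x,y\ge-\pi/2$, and~\eqref{eq:identity} gives
\[
\Sigma\ge P(x)-U(x)+P(y)-U(y)\ge0 .
\]
In the second case $|\phi+\phi'|\le\pi-\tau$, so $w\ge\sin\tau-(1-\cos\tau)\cos\tau\ge0$. Since $U'\le\gamma<2/\pi$, again $\Sigma\ge0$.

Short arcs have more slack. If $\Omega\le\tau\le1/2$, then $w\ge\tau-\tau^2$. As $\chi>1$,
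\[
\Sigma\ge\chi\tau-\tau^2\ge\chi\Omega-\Omega^2 .
\]
The $n$ arcs in~\eqref{eq:arcs} have total length $\Omega k$, so at most $2\Omega k$ of them are longer than $1/2$. Summing the slacks gives
\[
\sum_{j<n}w\ge(n-2\Omega k)(\chi\Omega-\Omega^2)-\frac2\pi\Omega k-2\max|U| .
\]
Divide by $\Omega k$, and use~\eqref{eq:arcs} and $n\ge(1-\nu)k-\eta$. Since $\chi(1-\nu)-2/\pi=\chi(\nu^\ast-\nu)$, we obtain~\eqref{eq:sinlow}.

\subsubsection*{Matching Attacks}
We use two types of dither cycle, each of phase length $2\pi$. In type~I the arcs $(0,\pi)$ and $(\pi,2\pi)$ are jammed. In type~II the arc $(-y_0,\pi+y_0)$ is jammed, which is a fraction $\nu_0$ of the cycle. Let $l$ be the unjammed length of a cycle, so $l=0$ or $l=\pi-2y_0$. For both types, \eqref{eq:identity} and $2P(y_0)=-\gamma(\pi-2y_0)$ give
\begin{align}
l+\sum_{\text{jammed arcs}}w=\chi l-4 .\label{eq:cycle}
\end{align}

Let $\nu\ge\nu_0$ and $N=\lceil1/\Omega\rceil$. Repeat a group of $N$ cycles made of $N_1$ cycles of type~I, one cycle with no arc of its own, and $N-N_1-1$ cycles of type~II. Choose $N_1\le N-1$ as large as possible so that the jammed fraction is at most $\nu$. This fraction is then $\nu-\mathcal{O}(\Omega)$. In each jammed arc, block every sample except the first. An arc of length $\tau$ has at most $\tau/\Omega$ blocked samples, so Assumption~\ref{as:dos} holds with a finite offset.

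Apart from the initial one, each step across a jammed arc has its endpoints within $\Omega$ of those of the arc. This changes $w$ by $\mathcal{O}(\Omega)$. Every other step has length $\Omega$ and $w=\Omega+\mathcal{O}(\Omega^2)$. By~\eqref{eq:arcs} and~\eqref{eq:cycle},
\begin{align}
\limsup_{k\to\infty}\frac{\Gamma[k]}k\le\chi(1-\nu)-\frac2\pi+C\Omega ,\label{eq:attackgain}
\end{align}
which proves~\eqref{eq:sinup}.

\subsubsection*{Instability of the Original System}
Let $\nu>\nu^\ast$ and $c=\chi(\nu-\nu^\ast)/2$. Choose $h_0$ so that, for $h\le h_0$, we have $\Omega\le1/2$ and the right-hand side of~\eqref{eq:attackgain} is at most $-c$. The design~\eqref{eq:sin} satisfies Assumption~\ref{as:design} with $A=2a$ and $B=2/(a\sin(\Omega/2))$. Thus $\varepsilon B\le2\pi K/(a\omega)$, and $|M[k]|\le2/a$.

Suppose that two distinct solutions remain in $|\tilde\theta|\le\rho$. For small $K$, Lemma~\ref{lem:gain} gives
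\[
\liminf_{k\to\infty}\frac1{\varepsilon k}\ln\frac{e[k]}{e[0]}\ge Hc-C'K ,
\]
where $C'$ depends only on $f$, $a$, $\omega$, and $\rho$. The right-hand side is positive for $K\le K_0$, with $K_0$ independent of $h$. This contradicts $|e[k]|\le2\rho$.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

The numbers in this section are evaluations of the formulas above.

\subsection{Optimal Gain Under Deterministic DoS Attacks}

Table~\ref{tab:gain} evaluates~\eqref{eq:sandwich} at the three fractions $0.2$, $0.7$, and $0.9$ used in~\cite{source}, and at one fraction covered by Corollary~\ref{cor:minimax}(ii). The last column is the best attack-free gain multiplied by $1-\nu$. At $\nu=0.9$, the sawtooth is within $0.2\%$ of the limit for all waveforms, and the linear law exceeds that limit by a factor of almost $300$.

\begin{table}[!ht]
\centering
\caption{Worst-case gain in units of $AB$}
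\label{tab:gain}
\begin{tabular}{ccccc}
\hline
$\nu$ & $T$ & Sawtooth $G_T(\nu)$ & Limit $G(\nu)$ & $(1-\nu)/2$\\
\hline
$0.2$ & $2$ & $0.3$ & $0.3$ & $0.4$\\
$0.7$ & $5$ & $6.25\times10^{-3}$ & $6.38\times10^{-3}$ & $0.15$\\
$0.72$ & $5$ & $5\times10^{-3}$ & $5\times10^{-3}$ & $0.14$\\
$0.9$ & $15$ & $1.701\times10^{-4}$ & $1.704\times10^{-4}$ & $0.05$\\
\hline
\end{tabular}
\end{table}

\subsection{A Destabilizing Attack With Unit Offset}

The simulations in~\cite{source} use the sinusoids~\eqref{eq:sin} with $\Omega=1$. Theorem~\ref{thm:sin} does not cover this value, but a direct calculation does. Deliver exactly the samples $t_j=\lfloor j\pi\rfloor$, $j\in\mathbb{N}_0$. This attack satisfies Assumption~\ref{as:dos} with $\eta=1$ and $\nu=1-1/\pi<0.7$. With $u_j=\operatorname{frac}(j\pi)$, the $j$-th hold contributes
\[
-\frac{\sin u_j}{\sin\frac12}\Bigl(\cos\bigl(u_j+\tfrac12\bigr)+\cos\bigl(u_{j+1}+\tfrac12\bigr)\Bigr)
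\]
to $\Gamma$. This is negative for every $j\ge1$, because $3/2<\pi/2$. Since $u_{j+1}=\operatorname{frac}(u_j+\pi)$ and the $u_j$ are equidistributed, $\Gamma[k]/k$ has a strictly negative limit. Integration gives approximately $-0.26$, whereas the averaged model of~\cite{source} predicts $1/\pi\approx0.32$. By Lemma~\ref{lem:gain}, for each $\rho$ and all sufficiently small $hK$, at most one solution remains in $|\tilde\theta|\le\rho$.

\section{Conclusion}
\label{sec:conclusion}

For a scalar quadratic map and a small adaptation gain, the best worst-case gain of hold-based ESC with prescribed waveforms is asymptotic to $\frac4{27}AB(1-\nu)^3$. An interlaced sawtooth with a difference demodulator attains the optimum exactly for $\nu\le3/8$ and along a sequence of fractions tending to one. The cubic limit persists when the waveforms are secret and the attacker only reads the current dither. Rapidly sampled sinusoids can be destabilized once the attack fraction exceeds $\nu^\ast\approx0.6059$.

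Some questions are not settled here. The two sides of~\eqref{eq:sandwich} differ when the real maximizer is not an integer. The best asymptotic constant lies between $1/10$ and $4/27$ for a design that must serve all fractions at once, and between $4/27$ and $1/6$ against causal attackers. Constraints on the demodulator other than its ripple lead to different extremal problems, as do multivariable maps and dynamic plants.

\end{document}
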